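# Tuning-free distributed Nash equilibrium tracking of every order in potential games, and sharp order barriers for linear protocols

Claude

*Autonomous unpublished manuscript*

The Nash equilibrium of a game played in a changing environment moves with time. Distributed algorithms that sample the game every $h$ time units are known to follow it with error $O(h)$, or $O(h^2)$ when they are tuned to the game. We study what is possible without such tuning. For each $s\ge1$, we give an algorithm that uses $s$ best responses per player and one communication round per sample, and has no game-dependent parameter. On every connected undirected graph and from every initial state, it tracks the equilibrium of every unconstrained game with a sufficiently regular, strongly convex potential, with error $O(h^{2s})$ as $h\to0$. We prove that no linear protocol with constant coefficients and $s$ oracle calls has a higher order on all these games. On strongly monotone quadratic games with vector actions, the highest order of such protocols is exactly $s$ when only a Lipschitz bound is known, and none of them tracks all the games when no bound is known. Finally, for ill-conditioned quadratic potential games, we determine the best error constant of one-round linear protocols of order $2s$ on every graph, up to a squared logarithm of the diameter per oracle call.

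*Keywords:* time-varying Nash equilibrium, potential games, alternating direction method of multipliers, deferred correction, order barrier

*Classification:* 90C33, 68W15, 91A10

## 1. INTRODUCTION

Non-cooperative games describe markets, power systems and communication networks, and their basic solution concept is the Nash equilibrium (NE). When a player hears only from its neighbors, it must estimate the actions of the others while choosing its own. Standard algorithms for this setting require the estimates to reach agreement quickly compared with the changes of the actions [9, 16]. Their parameters therefore depend on global constants of the game, which an individual player does not know.

If the costs vary with time, the NE has to be tracked. Online methods bound the error by the variation of the equilibrium [3, 8]. For games sampled with period $h$, Ma, Yang and Chen [13] adapted the dynamic alternating direction method of multipliers (ADMM) of [12] and gave an $O(h)$ bound under a cocoercivity assumption. They named the reduction of this error as a subject for further work. Chen, Ma, Yi and Hong [6] obtained $O(h^2)$ in strongly monotone games, with step sizes and a prediction lag chosen from the monotonicity modulus, the Lipschitz constant and the spectrum of the graph.

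More is known in centralized optimization. Kamijima, Marumo and Takeda [10] reach $O(h^p)$ for every $p$, provided that the correction made in each sample contracts the error by a factor below $1/(2^p-1)$. Madden, Becker and Dall'Anese [14] bound the error from below for optimizers of bounded speed. Wu, Petersen and Shames [20] and Van Scoy and Bianchin [18] bound the convergence rate of linear tracking methods when the condition number is known.

In this paper, we ask how accurately one fixed distributed algorithm can track a whole class of games, however badly conditioned they are. Numerical analysis has a classical answer to the corresponding question for differential equations. An unconditionally stable linear multistep method has order at most two [7], and a method with $s$ stages has order at most $2s$ [19]. We establish a theory of this kind for NE tracking. The contributions are as follows.

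- We construct a tuning-free algorithm with global tracking error $O(h^{2s})$ in unconstrained nonlinear games with a smooth, strongly convex potential (Theorem 3.4). It needs one communication round per sample. For $s=1$, it is the ADMM of [13] with zero penalty and a saturation.

- We find the exact maximal order of linear protocols with constant coefficients and $s$ oracle calls (Theorem 3.7). It is $2s$ on quadratic games with a strongly convex potential. It is $s$ on strongly monotone quadratic games with vector actions and a known Lipschitz bound. Without that bound, no such protocol tracks all of the latter games.

- We identify the error constant in quadratic potential games (Theorem 3.8). Our algorithm has normalized error of order $(\kappa Kh^2)^s$, where $\kappa$ is the condition number and $K$ is a commute time. Every one-round linear protocol of order $2s$ with $s$ calls obeys, for large $\kappa$, a lower bound of the same form, with a packing invariant $\Lambda$ in place of $K$. Suitable edge weights bring $K$ within a squared logarithm of the diameter of $\Lambda$.

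Section 2 sets up the problem. Section 3 presents the algorithm, its analysis and the lower bounds. Section 4 works out an example, and Section 5 concludes. Two proofs are deferred to the Appendix.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Basic notations and notions

We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_A^2=x^TAx$ when $A+A^T\succ0$. The sampling instants are $t_k=kh$, with $0<h\le1$. The backward difference is $\Delta u_k=u_k-u_{k-1}$ for sequences and $\Delta u(t)=u(t)-u(t-h)$ for functions.

Constants $C$ may depend on the game, the graph and $s$, but not on $h$ or the initial state. The notation $u_k\lesssim g(h)$ means $\limsup_{k\to\infty}\|u_k\|\le Cg(h)$.

### 2.2. Graph theory

The players $1,\dots,N$, $N\ge2$, communicate over a graph $\mathcal G$ of diameter $D$.

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

Its edges carry weights $\omega_{ij}=\omega_{ji}\ge0$ whose support connects all players. Unless stated otherwise, one may take all weights equal to one. Put $d_i=\sum_j\omega_{ij}$, $m=\sum_id_i$ and $\pi_i=d_i/m$. The lazy random walk $P$ has entries $P_{ii}=1/2$ and $P_{ij}=\omega_{ij}/(2d_i)$. It is self-adjoint for the weights $\pi_i$, with spectrum in $[0,1]$.

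For an array $X=(x^1,\dots,x^N)$ of vectors, called its rows, let $(PX)^i=\sum_jP_{ij}x^j$, $\|X\|^2=\sum_i\pi_i\|x^i\|^2$, and
$$\mathcal E(X)=\sum_i\pi_i\big\langle x^i,((I-P)X)^i\big\rangle=\frac1{2m}\sum_{\{i,j\}}\omega_{ij}\|x^i-x^j\|^2 .$$
Let $K$ be the least constant such that
$$\|x^i-x^j\|^2\le K\mathcal E(X)\quad\text{for all }X,i,j. \tag{1}$$
Thus $K>2$, and $K$ is $2m$ times the largest effective resistance, that is, the largest commute time of $P$ [5]. We also define
$$\Lambda=\max\{(q-1)r^2:\ \mathcal G\text{ has }q\ge2\text{ vertices at pairwise distance at least }r\}.$$

### 2.3. Problem formulations

Player $i$ chooses $x_i\in\mathbb R^n$ to minimize $f_i^t(x_i,x_{-i})$. We write $\nabla_i$ for the gradient in $x_i$. Fix an integer $s\ge1$. The convergence theorem concerns weighted potential games [15].

**Assumption 2.** There are functions $\Phi^t$ with $\mu I\preceq\nabla^2\Phi^t\preceq LI$, $\mu>0$, such that each $\nabla_if_i^t$ is a positive constant times $\nabla_i\Phi^t$.

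The unique NE $x^*(t)$ is then the minimizer of $\Phi^t$.

**Assumption 3.** The map $(t,x)\mapsto\nabla\Phi^t(x)$ is of class $C^{2s}$. Its derivatives of orders $1,\dots,2s$ are bounded on the tube $\{t\ge0,\ \|x-x^*(t)\|\le1\}$. Moreover, $\|\partial_t\nabla\Phi^t(x)\|\le c_0+c_1\|x-x^*(t)\|$ for all $t,x$.

By the implicit function theorem, the derivatives of $x^*$ of orders $1,\dots,2s$ are bounded. The players know neither $\Phi^t$ nor any of these constants.

Player $i$ keeps an estimate $x^i\in\mathbb R^{nN}$ of the whole profile, and its action is the block $x^i_i$. Let $X^*(t)=(x^*(t),\dots,x^*(t))$. The *best response map* $B^t$ replaces block $i$ of each row $y^i$ by $\arg\min_uf_i^t(u,y^i_{-i})$ and leaves the other blocks unchanged.

The lower bounds concern the following algorithms.

**Definition 2.1.** In an *$s$-call linear protocol*, each player has finitely many registers with values in $\mathbb R^n$, initially zero. One register is its action. The same finite list of operations is executed at every instant $t_k$. An operation is one of the following.

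1. A player stores a linear combination of its registers.
2. A communication round takes place, in which players copy any registers of their neighbors.
3. Player $i$ forms $y\in\mathbb R^{nN}$ from $N$ of its registers and makes an *oracle call*. It stores either $\nabla_if_i^{t_k}(y)$ or $\arg\min_u\{f_i^{t_k}(u,y_{-i})+\frac\tau2\|u-y_i\|^2\}$, where $\tau\ge0$.

Each player makes at most $s$ calls per instant. The coefficients and the numbers $\tau$ are real constants. They may depend on the graph and on the class of games, but not on the particular game, on $n$ or on $h$. The protocol is *one-round* if the list contains one communication round.

A *quadratic game* has $[\nabla_if_i^t(x)]_i=Ax-\beta(t)$, where $A$ is constant and $\beta$ is bounded together with all its derivatives. We consider the following classes, with $n$ arbitrary:
$$\mathcal P:\ A=A^T\succ0,\qquad \mathcal M_L:\ A+A^T\succ0,\ \|A\|\le L,\qquad \mathcal M_\infty:\ A+A^T\succ0 .$$
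If $x_k$ is the profile played at $t_k$ in such a game, we put
$$\mathrm{err}(h)=\limsup_{k\to\infty}\|x_k-x^*(t_k)\|_A .$$

## 3. MAIN RESULT

### 3.1. Algorithm design

Let $B_c^t$ be defined like $B^t$, with $cd_i\|u-y^i_i\|^2$ added to the cost. With unit weights and scaled multipliers $\xi^i=\frac1{2cd_i}\sum_j(\alpha^{ij}+\beta^{ji})$, the ADMM of [13] reads
$$X_{k+1}=B_c^{t_{k+1}}(PX_k-\Xi_k),\qquad \Xi_{k+1}=\Xi_k+(I-P)X_{k+1}. \tag{2}$$
This form remains meaningful at $c=0$. The map $B^t$ ignores the blocks $y_i^i$, and on all other blocks we have $\Xi_{k-1}=PX_{k-1}-X_k$. Eliminating the multipliers therefore gives
$$X_{k+1}=B^{t_{k+1}}\big(P(2X_k-X_{k-1})\big).$$

The multipliers thus perform a linear extrapolation, whose defect is $\Delta^2X^*$. We estimate this defect from one copy of the recursion and feed it to a second copy, and so on. This is the principle of deferred correction [17]. To obtain global convergence in nonlinear games, we also limit each row of the extrapolation by
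$$\mathrm{sat}(v)=\min\{1,\sqrt h/\|v\|\}\,v .$$
With $X^0\equiv0$, the layers $\ell=1,\dots,s$ are updated by
$$X^\ell_{k+1}=B^{t_{k+1}}\Big(P\big(X_k^\ell+\mathrm{sat}(\Delta X_k^\ell)\big)+\Delta^2X^{\ell-1}_{k+1}\Big). \tag{3}$$

---

**Algorithm 3.1** Layered best response tracking for player $i$

**Initialization:** Choose any $x^{\ell,i}_{-1},x_0^{\ell,i}$ for $\ell=1,\dots,s$, and put $x^{0,i}\equiv0$.

1: **For** $k=0,1,2,\dots$ **do**

2: Send $v^{\ell,i}=x_k^{\ell,i}+\mathrm{sat}(\Delta x_k^{\ell,i})$, $\ell=1,\dots,s$, to the neighbors.

3: For $\ell=1,\dots,s$ in turn, form $y=\sum_jP_{ij}v^{\ell,j}+\Delta^2x_{k+1}^{\ell-1,i}$. Obtain $x^{\ell,i}_{k+1}$ from $y$ by replacing block $i$ with $\arg\min_uf_i^{t_{k+1}}(u,y_{-i})$.

4: Play block $i$ of $x^{s,i}_{k+1}$.

5: **End**

---

**Remark 3.1.** The analysis in [13] assumes that the extended pseudo-gradient $[\nabla_if_i^t(x^i)]_i$ is cocoercive. Applied to two arrays with the same own actions, that inequality forces $\nabla_if_i^t$ to be independent of $x_{-i}$. The restrictiveness of such conditions is discussed in [4]. We make no assumption of this kind. Instead, we measure errors in a metric defined by the potential, which the players never need to compute.

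### 3.2. Convergence analysis

Let $A$ be symmetric with $\mu I\preceq A\preceq LI$, and let $\kappa=L/\mu$. Define
$$\langle X,Y\rangle_A=\sum_i\pi_i(x^i)^TAy^i,\qquad \mathcal V=\{X:(Ax^i)_i=0\text{ for all }i\}.$$
Let $\Pi$ be the best response map of the potential $\frac12x^TAx$. Put $M=\Pi P|_{\mathcal V}$ and $\rho=1-1/(\kappa K)$. A *row scaling* multiplies each row of an array by a number in $[0,1]$.

**Lemma 3.2.** Under Assumption 1, the following hold for the inner product $\langle\cdot,\cdot\rangle_A$.

(a) $\Pi$ is the orthogonal projection onto $\mathcal V$, and $M$ is self-adjoint with $0\preceq M\preceq\rho I$.

(b) For $X\in\mathcal V$, the profile $x=[x_i^i]_i$ satisfies $\|x\|_A^2\le4\kappa K\langle X,(I-M)X\rangle_A$.

(c) For arbitrary row scalings $\Theta_k$, the solutions of $Y_{k+1}=\Pi P(Y_k+\Theta_k\Delta Y_k)$ satisfy $\|Y_k\|\le C\rho^{k/2}(\|Y_0\|+\|Y_{-1}\|)$, with $C$ depending only on $\mu,L,K$.

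*Proof.* We have $\Pi Y\in\mathcal V$, and row $i$ of $Y-\Pi Y$ is supported in block $i$. Hence $Y-\Pi Y$ is orthogonal to $\mathcal V$. Since $P$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_A$, so is $M$.

Let $X\in\mathcal V$ and $\mathcal E_A=\langle X,(I-M)X\rangle_A=\mathcal E(A^{1/2}X)$. The function $j\mapsto(Ax^j)_i$ vanishes at $j=i$. Applying (1) to it and summing over $i$, we get, for every $j$,
$$\mu\|x^j\|_A^2\le\|Ax^j\|^2\le K\mathcal E(AX)\le KL\,\mathcal E_A .$$
Averaging over $j$ gives $\|X\|_A^2\le\kappa K\mathcal E_A$, which proves (a). Similarly,
$$\|x-x^j\|_A^2\le L\sum_i\|x^i_i-x^j_i\|^2\le LK\mathcal E(X)\le\kappa K\mathcal E_A,$$
and (b) follows from the triangle inequality.

For (c), let $k\ge2$. Then $Y_k$ and $U=\Theta_k\Delta Y_k$ lie in $\mathcal V$, and $\|U\|_A\le\|\Delta Y_k\|_A$. In an orthonormal eigenbasis of $M$, the recursion reads $y'=\lambda(y+u)$ with $0\le\lambda\le\rho$. Therefore
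$$\begin{aligned}(1-\lambda)y'^2+\rho(y'-y)^2&\le\rho\big[\lambda(1-\lambda)(y+u)^2+(\lambda u-(1-\lambda)y)^2\big]\\&=\rho\big[(1-\lambda)y^2+\lambda u^2\big].\end{aligned}$$
So the energy $\langle Y_k,(I-M)Y_k\rangle_A+\rho\|\Delta Y_k\|_A^2$ contracts by the factor $\rho$ at each step. By (a), it is equivalent to $\|Y_k\|^2+\|Y_{k-1}\|^2$. □

This energy is the one familiar from accelerated projected gradient methods [2]. Far from the equilibrium we use the sum of the potentials of the local estimates, a device that also appears in [11].

**Lemma 3.3.** Under Assumptions 1–3, there is $\delta>0$ such that, if $c_1h\le\delta$, every solution of $X_{k+1}=B^{t_{k+1}}(PX_k+U_k)$ satisfies
$$\limsup_k\|X_k-X^*(t_k)\|\le C\big(h+\limsup_k\|U_k\|\big).$$

*Proof.* See the Appendix. □

**Theorem 3.4.** Under Assumptions 1–3, there are $h_0,C>0$ such that, for every $h\le h_0$ and every initial state, Algorithm 3.1 satisfies
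$$\limsup_{k\to\infty}\|X_k^s-X^*(t_k)\|\le Ch^{2s}.$$
If $c_1=0$, one may take $h_0=1$.

*Proof.* Put $E_k^\ell=X_k^\ell-X^*(t_k)$, so that $E^0=-X^*$. Define
$$\mathcal B(t,Y)=B^t(X^*(t)+Y)-X^*(t).$$
The diagonal blocks of $\nabla^2\Phi^t$ are at least $\mu I$. By the implicit function theorem, $\mathcal B$ has bounded derivatives up to order $2s$ for $t\ge0$ and $Y$ in a fixed ball around zero. Moreover, $\mathcal B(t,0)=0$ and $D_Y\mathcal B(t,0)=\Pi(t)$, the projection of Lemma 3.2 for $A=\nabla^2\Phi^t(x^*(t))$.

**Step 1: Robust linear stability.** There is $\delta'>0$ with the following property. If $h\le\delta'$ and $\|\tilde\Pi_k-\Pi(t_k)\|\le\delta'$ for large $k$, then
$$Y_{k+1}=\tilde\Pi_{k+1}P(Y_k+\Theta_k\Delta Y_k)+R_k\ \Longrightarrow\ \limsup_k\|Y_k\|\le C\limsup_k\|R_k\|. \tag{4}$$
Indeed, by Lemma 3.2(c) there is $T$ such that, for any frozen $\Pi(t)$ and any row scalings, the $T$-step transition matrix of $(Y_k,Y_{k-1})$ has norm at most $1/4$. Since $\Pi(t)$ is Lipschitz, any $T$ consecutive matrices $\tilde\Pi_k$ lie within $O(\delta')$ of one frozen projection. Their transition matrix has norm at most $1/2$ when $\delta'$ is small, and (4) follows.

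**Step 2: The saturation switches off.** Let $h$ be small. Suppose that $\Delta^2X^{\ell-1}_k\lesssim h$, which is true for $\ell=1$. Lemma 3.3 gives $E_k^\ell\lesssim\sqrt h$. The saturation acts as a row scaling $\Theta_k$, so (3) gives $E^\ell_{k+1}=\mathcal B(t_{k+1},Y_k)$ with
$$Y_k\lesssim\sqrt h,\qquad Y_k-P(E_k^\ell+\Theta_k\Delta E_k^\ell)\lesssim h .$$
As $\mathcal B(t,Y)=\Pi(t)Y+O(\|Y\|^2)$, (4) yields $E_k^\ell\lesssim h$. Hence $\Delta X_k^\ell\lesssim h$ and $\Delta^2X_k^\ell\lesssim h$, and the induction continues to the next layer.

Since $Ch<\sqrt h$, all saturations are inactive for large $k$. From then on,
$$E^\ell_{k+1}=\mathcal B\big(t_{k+1},\,P(2E_k^\ell-E^\ell_{k-1})+\Delta^2E^{\ell-1}_{k+1}\big), \tag{5}$$
or equivalently, with all terms taken at the same instant,
$$E^\ell=\mathcal B\big(t,\,PE^\ell+\Delta^2(E^{\ell-1}-PE^\ell)\big). \tag{6}$$

**Step 3: An approximate solution whose last layer is zero.** In the norm of Lemma 3.2, $\|\Pi P\|^2=\|\Pi P^2\Pi\|\le\|\Pi P\Pi\|\le\rho$. So $I-\Pi(t)P$ has a uniformly bounded inverse. By the implicit function theorem, the equation $E=\mathcal B(t,PE+U)$ has a small solution $E=\Psi(t,U)$ for $U$ in a fixed ball. Here $\Psi(t,0)=0$, and $\Psi$ has bounded derivatives up to order $2s$.

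We define functions $\hat E_j^\ell(t)$, for large $t$, by iteration in $j$. Put $\hat E^0_j=-X^*$ and $U^\ell_{-1}=0$. For $1\le\ell\le s$ and $0\le j\le s-1$, put
$$\hat E_j^\ell(t)=\Psi(t,U^\ell_{j-1}(t)),\qquad U_j^\ell=\Delta^2(\hat E_j^{\ell-1}-P\hat E_j^\ell).$$
We claim that
$$\|U_j^\ell-U_{j-1}^\ell\|_{C^{2s-2j-2}}\le Ch^{2j+2},\qquad0\le j\le s-1. \tag{7}$$

We use the inequality $\|\Delta^2u\|_{C^\nu}\le h^2\|u''\|_{C^\nu}$. For $j=0$ it gives (7), because $U_0^1=-\Delta^2X^*$ and the other $U_0^\ell$ vanish. Suppose that (7) holds up to some $j\le s-2$, and put $\nu=2s-2j-2$. Then $U_j^\ell$ and $U_{j-1}^\ell$ are $O(h^2)$ in $C^\nu$. The map $U\mapsto\Psi(\cdot,U(\cdot))$ is Lipschitz on a small ball of $C^\nu$, because $\Psi$ has $\nu+1$ bounded derivatives. Thus $\|\hat E^\ell_{j+1}-\hat E^\ell_j\|_{C^\nu}\le Ch^{2j+2}$. Applying $\Delta^2$ proves (7) for $j+1$.

Induction on $j$ also shows that $\hat E_j^\ell=0$ for $\ell>j$. Put $\hat E^\ell=\hat E^\ell_{s-1}$. Then $\hat E^s=0$, and $\hat E^\ell=\mathcal B(t,P\hat E^\ell+U^\ell_{s-2})$. By (7), replacing $U^\ell_{s-2}$ with $U^\ell_{s-1}$ changes the right side by $O(h^{2s})$. So $\hat E$ satisfies (6), and hence (5), up to a defect $O(h^{2s})$.

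**Step 4: Comparison.** Put $Y_k^\ell=E_k^\ell-\hat E^\ell(t_k)$, so that $Y^0=0$. In the two versions of (5), the arguments of $\mathcal B$ are $O(h)$ for large $k$. Subtracting them gives
$$Y^\ell_{k+1}=\big(\Pi(t_{k+1})+O(h)\big)\big(P(Y_k^\ell+\Delta Y_k^\ell)+\Delta^2Y^{\ell-1}_{k+1}\big)+O(h^{2s}).$$
By (4) and induction on $\ell$, we get $Y_k^\ell\lesssim h^{2s}$. In particular, $E_k^s=Y_k^s\lesssim h^{2s}$.

Finally, if $c_1=0$, Lemma 3.3 applies for all $h\le1$ and gives $E^\ell_k\lesssim1$ layer by layer. Enlarging $C$ then covers the remaining values of $h$. □

**Remark 3.5.** With unit weights, a player needs only its own cost, its neighbors and $h$. In contrast with [10], the iteration may contract arbitrarily slowly within one sample. In contrast with [6], nothing has to be adjusted to the speed of that contraction. The result of [6] also covers games without a potential, and the next subsection shows that tuning matters there.

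### 3.3. Order barriers

The lower bounds use games close to singularity. A *test family* consists of quadratic games with matrices $A(\epsilon)$ such that:

- the diagonal blocks of $A(0)$ are positive definite;
- $A(\epsilon)-A(0)$ is $\epsilon$ times a fixed matrix whose only nonzero row is the first;
- $\beta(t)=(\cos t,0,\dots,0)$, and the first coordinate of $x^*(t)$ is $\epsilon^{-1}\cos t$.

We allow complex entries, identifying $\mathbb C$ with $\mathbb R^2$.

Run an $s$-call linear protocol on a test family. Give each intermediate value its own unknown and pass to generating functions $\sum_ku_kz^k$. We obtain a square linear system with coefficients polynomial in $(\epsilon,z)$. The parameter $\epsilon$ occurs affinely in at most $s$ scalar equations, one for each call of player 1. At $z=0$ the system is block triangular, with diagonal blocks $I$ or $A_{ii}+\tau I$.

By Cramer's rule, the transfer function from the first coordinate of $\beta$ to that of the profile is
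$$W(\epsilon,z)=\frac{G(\epsilon,z)}{Q(\epsilon,z)},\qquad \deg_\epsilon Q\le s,\quad Q(0,0)\ne0, \tag{8}$$
where $G,Q$ are coprime polynomials. They have finitely many common zeros. Hence, for small $\epsilon\neq0$, every root of $Q(\epsilon,\cdot)$ is a pole of $W(\epsilon,\cdot)$.

Let $e(h)$ be the limit superior of the absolute error in the first coordinate. The generating function of that error is $(W-1/\epsilon)\hat\beta$, where
$$\hat\beta(z)=\tfrac12\big[(1-ze^{\mathrm ih})^{-1}+(1-ze^{-\mathrm ih})^{-1}\big].$$
The function $\hat\beta$ has positive real part in the unit disc. So if $e(h)<\infty$, then $W(\epsilon,\cdot)$ has no pole in $|z|<1$. Multiplying by $1-|z|$ and letting $z\to e^{\mathrm ih}$ radially, we also obtain
$$|W(\epsilon,e^{\mathrm ih})-1/\epsilon|\le2e(h). \tag{9}$$

**Lemma 3.6.** Let $p\ge1$ be an integer. Suppose that $e(h)=o(h^{p-1})$ for each small $\epsilon$ on a ray from the origin. Then $p\le2s$. If this holds on two different rays, then $p\le s$.

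If $p=2s$ and the ray is the positive axis, there are $a_1,\dots,a_{2s}>0$ such that:

(a) as $\epsilon\downarrow0$, $\ \liminf_{h\to0}\epsilon\,e(h)h^{-2s}\ge(\tfrac12-o(1))\,\epsilon^{-s}\big/\prod_ja_j$;

(b) as $\epsilon\uparrow0$, $W(\epsilon,\cdot)$ has, for each $j$, a pole of modulus $1-(a_j+o(1))\sqrt{|\epsilon|}$.

*Proof.* By (9), $\epsilon W-1$ vanishes at $z=1$ to order at least $p$ for infinitely many $\epsilon$. Hence
$$\epsilon G-Q=(1-z)^pR \tag{10}$$
for a polynomial $R$. Setting $\epsilon=0$ shows that $Q(0,\cdot)$ has a zero at $z=1$ of multiplicity $p'\ge p$. This multiplicity is finite by (8). Also $Q(\cdot,1)\not\equiv0$, since otherwise $1-z$ would divide both $Q$ and $G$.

By Weierstrass preparation and Puiseux's theorem, near $(0,1)$ we have
$$Q=Q_0(\epsilon,z)\prod_{j=1}^{p'}(z-z_j(\epsilon)),\qquad 1-z_j(\epsilon)\sim b_j\epsilon^{\alpha_j},$$
where $Q_0(0,1)\neq0$, $b_j\ne0$, and the $\alpha_j$ are positive rationals. Every determination of $b_j\epsilon^{\alpha_j}$ occurs among the roots. The sum $\sum_j\alpha_j$ is the order of vanishing of $Q(\cdot,1)$ at zero, so
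$$\sum_j\alpha_j\le s. \tag{11}$$

On the given ray all roots satisfy $|z_j|\ge1$. Thus every determination of $b_j\epsilon^{\alpha_j}$ has nonpositive real part. Three or more equally spaced directions cannot lie in a closed half-plane, so $\alpha_j$ has denominator $1$ or $2$. In particular $\alpha_j\ge1/2$, and (11) gives $p\le p'\le2s$.

If $\alpha_j=1/2$, both determinations must be purely imaginary, so $b_j^2\epsilon<0$ on the ray. This cannot hold on two rays. With two rays, therefore, all $\alpha_j\ge1$ and $p\le s$.

Now let $p=2s$ on the positive axis. Then $p'=2s$, all $\alpha_j=1/2$, and $b_j^2<0$. Put $a_j=|b_j|$. For $\epsilon<0$ the determinations are $\pm a_j\sqrt{|\epsilon|}$, which proves (b). By (10), $|R(0,1)|=|Q_0(0,1)|$. Therefore
$$\lim_{h\to0}\frac{|\epsilon W(\epsilon,e^{\mathrm ih})-1|}{h^{2s}}=\Big|\frac{R(\epsilon,1)}{Q(\epsilon,1)}\Big|\sim\frac{1}{\epsilon^{s}\prod_ja_j},$$
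and (9) gives (a). □

For $s=1$, the first assertion is a form of the root locus fact that a feedback loop with three integrators is unstable at low gain.

**Theorem 3.7.** Under Assumption 1, the following hold for every $s\ge1$.

(i) Some one-round $s$-call linear protocol has $\mathrm{err}(h)=O(h^{2s})$ in every game of $\mathcal P$. No $s$-call linear protocol has $\mathrm{err}(h)=o(h^{2s})$ in every game of $\mathcal P$, even with $n=1$.

(ii) For each $L>0$, some one-round $s$-call linear protocol has $\mathrm{err}(h)=O(h^s)$ in every game of $\mathcal M_L$. No $s$-call linear protocol has $\mathrm{err}(h)=o(h^s)$ in every game of $\mathcal M_L$, even with $n=2$.

(iii) No linear protocol has $\mathrm{err}(h)=o(1)$ in every game of $\mathcal M_\infty$, even with $n=1$.

The negative statements allow any fixed number of communication rounds per sample.

*Proof.* In the examples below, the players $i\ge3$ have $\nabla_if_i=x_i$.

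(i) Algorithm 3.1 without saturation is a one-round $s$-call linear protocol. In a game of $\mathcal P$ its errors obey (5) with $\mathcal B(t,Y)=\Pi Y$. This recursion is time-invariant, and it is exponentially stable by Lemma 3.2(c). Taking differences gives
$$\limsup_k\|\Delta^jE_k^\ell\|\le C\limsup_k\|\Delta^{j+2}E_k^{\ell-1}\|.$$
Since $E^0=-X^*$, it follows that
$$\Delta^jE_k^\ell\lesssim h^{2\ell+j}\qquad(\ell\ge1,\ j\ge0). \tag{12}$$

For the converse, apply Lemma 3.6 with $p=2s+1$ to the test family
$$\nabla_1f_1=(1+\epsilon)x_1-x_2-\cos t,\qquad\nabla_2f_2=x_2-x_1,$$
which lies in $\mathcal P$ for $\epsilon>0$.

(ii) A layered version of (2) attains order $s$, as shown in the Appendix. For the converse, we may rescale the costs and the coefficients so that $L=3$. Take actions in $\mathbb C$ and
$$\nabla_1f_1=x_1-(1-\epsilon)x_2-\cos t,\qquad\nabla_2f_2=x_2-x_1 .$$
This test family lies in $\mathcal M_3$ when $|\epsilon|\le1$ and $|2-\epsilon|<2$. That includes all small $\epsilon$ on any ray in the open right half-plane. Lemma 3.6 with two such rays excludes $p=s+1$.

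(iii) For $\theta\in\mathbb R$, take
$$\nabla_1f_1=x_1+\theta x_2-\cos t,\qquad\nabla_2f_2=x_2-\theta x_1 .$$
As before, $W=G/Q$ with coprime polynomials in $(\theta,z)$. At $z=0$ the determinant of the system is a nonzero constant, so we may normalize $Q(\theta,0)=1$.

Suppose that $\mathrm{err}(h)=o(1)$ for all $\theta$. Then, for all but finitely many real $\theta$, the polynomial $Q(\theta,\cdot)$ has no root in the unit disc. Its coefficients are thus bounded polynomials in $\theta$, and so $Q$ does not depend on $\theta$. The argument for (9) gives $W(\theta,z)\to1/(1+\theta^2)$ as $z\to1$. By coprimality $Q(1)\ne0$, so this limit is the polynomial $G(\theta,1)/Q(1)$. This is a contradiction. □

### 3.4. The error constant

For a game in $\mathcal P$, let $\kappa$ be the condition number of $A$, and let $\chi=\sup_t\|(x^*)^{(2s)}(t)\|_A$.

**Theorem 3.8.** Let Assumption 1 hold.

(a) In every game of $\mathcal P$, Algorithm 3.1, with or without saturation, satisfies
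$$\mathrm{err}(h)\le2(\kappa Kh^2)^s\chi+O(h^{2s+2}).$$
The weights can be chosen from $\mathcal G$ alone so that $K\le128(1+\log_2D)^2\Lambda$.

(b) Consider any one-round $s$-call linear protocol with $\mathrm{err}(h)=O(h^{2s})$ in every game of $\mathcal P$. There are games in $\mathcal P$, with $\chi>0$ and arbitrarily large $\kappa$, in which
$$\mathrm{err}(h)\ge\tfrac13\big(\tfrac14\kappa\Lambda h^2\big)^s\chi\quad\text{for all small }h .$$

*Proof.* (a) For small $h$ the saturation is eventually inactive, by Step 2 of Theorem 3.4. For large $k$, equation (6) reads
$$(I-M)E^\ell=\Pi\Delta^2E^{\ell-1}-M\Delta^2E^\ell .$$
Apply $\Delta^{2(s-\ell)}$ for $\ell=s,\dots,1$ and use (12). This gives
$$E_k^s+(I-M)^{-s}\Pi\Delta^{2s}X^*(t_k)\lesssim h^{2s+2}. \tag{13}$$
We have $\|\Delta^{2s}X^*\|_A\le h^{2s}\chi$. By Lemma 3.2(a), the array $Y=(I-M)^{-s}\Pi\Delta^{2s}X^*$ therefore satisfies
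$$\langle Y,(I-M)Y\rangle_A\le(\kappa K)^{2s-1}h^{4s}\chi^2 .$$
Lemma 3.2(b) now gives the error bound.

We choose the weights by chaining. Let $J=\lfloor\log_2D\rfloor+1$. For $0\le\nu\le J$, let $S_\nu$ be a maximal set of vertices at pairwise distance at least $2^\nu$. Then $S_0$ contains all vertices, $S_J$ is a single vertex $o$, and $4^\nu|S_\nu|\le2\Lambda$ for $\nu<J$.

Start from zero weights. For $\nu<J$, join each vertex of $S_\nu$ to $S_{\nu+1}$ by a shortest path, which has fewer than $2^{\nu+1}$ edges, and add $2^\nu$ to the weight of each of these edges. The total weight is at most $4J\Lambda$, so $m\le8J\Lambda$.

Every vertex $i$ reaches $o$ through paths $T_0,\dots,T_{J-1}$, one from each level. By the Cauchy–Schwarz inequality,
$$\|x^i-x^o\|^2\le\Big(\sum_\nu2^{-\nu}|T_\nu|\Big)\Big(\sum_\nu2^\nu\sum_{\{j,l\}\in T_\nu}\|x^j-x^l\|^2\Big)\le2J\cdot2m\,\mathcal E(X).$$
Hence $K\le16Jm\le128J^2\Lambda$.

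(b) Let players $1,\dots,q$ be at pairwise distance at least $r$, with $(q-1)r^2=\Lambda$. Take $n=q$, with standard basis $\mathbf e_1,\dots,\mathbf e_q$. Define $A(\epsilon,\theta)$ by
$$A_{11}=I+\epsilon\,\mathbf e_1\mathbf e_1^T,\qquad A_{ii}=I\ \ (i>1),\qquad A_{ij}=-\frac{\theta}{q-1}\mathbf e_i\mathbf e_j^T\ \ (i\neq j;\ i,j\le q),$$
with all other blocks zero. On the coordinates $\mathbf e_i^Tx_i$, $i\le q$, this matrix equals
$$I-\frac\theta{q-1}(\mathbf 1\mathbf 1^T-I)+\epsilon\,\mathbf e_1\mathbf e_1^T, \tag{14}$$
and on the remaining coordinates it is the identity.

For $\theta=1$, the matrix (14) maps $\mathbf 1$ to $\epsilon\mathbf e_1$. So we have a test family, which lies in $\mathcal P$ for $\epsilon>0$. The first diagonal entry of $A^{-1}$ is $1/\epsilon$. It follows that
$$\chi=\epsilon^{-1/2},\qquad \mathrm{err}(h)\ge\sqrt\epsilon\,e(h),\qquad\kappa\sim\frac{q^2}{(q-1)\epsilon}\quad(\epsilon\downarrow0).$$
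By Lemma 3.6(a), it suffices to prove
$$a_j\le\frac2{qr}\quad\text{for all }j, \tag{15}$$
because then $\epsilon^{-s}/\prod_ja_j\ge(q^2r^2/(4\epsilon))^s\sim(\kappa\Lambda/4)^s$.

Fix a small $\epsilon<0$ and let $\theta$ vary. The matrix (14) is positive definite on an interval $(\theta_-,\theta_+)$. Eigenvalue perturbation gives
$$\theta_+=1-|\epsilon|/q+O(\epsilon^2),\qquad\theta_-=-(q-1)+o(1).$$

Write the transfer function as $\sum_kw_k(\theta)z^k$. Each $w_k$ is a polynomial in $\theta$, obtained by summing over chains of operations from the input to the output. A chain gains a factor $\theta$ only when a call of some player $i\le q$ turns a component along $\mathbf e_j$, $j\ne i$, into a component along $\mathbf e_i$. Every other step preserves the direction. The input enters at player 1 along $\mathbf e_1$. So the signal must travel from one of the $q$ players to another before each factor $\theta$, which takes at least $r$ rounds. Hence
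$$\deg w_k\le(k+1)/r .$$

Let $d$ bound the degrees in $z$ of the numerator and denominator. For $\theta\in(\theta_-,\theta_+)$ the game lies in $\mathcal P$, so there is no pole in the unit disc. The reduced denominator is then a product of at most $d$ factors $1-z/z_j$ with $|z_j|\ge1$. The coefficients of the reduced numerator are bounded by $2^d\max_{k\le d}|w_k(\theta)|$. Consequently $|w_k(\theta)|\le C(k+1)^d$, uniformly on the interval.

Chebyshev's bound on the growth of a polynomial outside an interval now gives
$$|w_k(1)|\le C(k+1)^de^{g(k+1)/r},\qquad g=\operatorname{arccosh}\Big(1+\frac{2(1-\theta_+)}{\theta_+-\theta_-}\Big)\sim\frac{2\sqrt{|\epsilon|}}q .$$
Thus, at $\theta=1$, the transfer function has no pole in $|z|<e^{-g/r}$. Comparing with Lemma 3.6(b) as $\epsilon\uparrow0$ proves (15). □

**Remark 3.9.** With unit weights, $K\le4\Lambda$ on paths and complete graphs, and $K\le9\Lambda$ on cycles. On these graphs the two bounds agree up to an absolute factor per call, with no design of weights. Treating iterates as polynomials in a parameter of the problem is a standard way to bound oblivious methods [1]. Here the distances between players limit the degree.

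## 4. EXAMPLE

Consider the four-player Nash–Cournot game simulated in [13]. It is the quadratic game with
$$A=I+\mathbf 1\mathbf 1^T,\qquad\beta_i(t)=45+5i-(1+i/2)\sin(t/2).$$
The players interact, so by Remark 3.1 the cocoercivity assumption of [13] fails. The game does belong to $\mathcal P$, with $\kappa=5$ and $c_1=0$. Theorem 3.4 therefore applies on every connected graph, for every $s$ and every $h\le1$. The equilibrium is
$$x^*(t)=(4,9,14,19)^T-\sin(t/2)\,(-0.3,\ 0.2,\ 0.7,\ 1.2)^T .$$

For $s=1$, the leading error can be computed exactly. Let $H_{ij}$ be the expected time for the walk $P$ to reach $j$ from $i$. By (13), the leading term solves $E=\Pi(PE-h^2\ddot X^*)$. The entries $i\neq j$ of this equation give $E^i_j=E^j_j-h^2H_{ij}\ddot x_j^*$. The condition $E\in\mathcal V$ then gives, after the transient,
$$x_k-x^*(t_k)=h^2A^{-1}[H_{ij}A_{ij}]\,\ddot x^*(t_k)+O(h^3).$$

On the cycle $1\text{–}2\text{–}3\text{–}4\text{–}1$, we have $H_{ij}=6$ for neighbors and $H_{ij}=8$ for opposite vertices. Hence
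$$x_k-x^*(t_k)=h^2\sin(t_k/2)\,(1.7,\ 1.2,\ -0.3,\ -0.8)^T+O(h^3).$$
This accuracy needs one message and one local minimization per player and sample, as in [13]. For general $s$ we have $K=16$ and $\chi=4^{-s}\sqrt{5.3}$, so Theorem 3.8 gives $\mathrm{err}(h)\le2\sqrt{5.3}\,(20h^2)^s+O(h^{2s+2})$.

## 5. CONCLUSION

In unconstrained games with a smooth, strongly convex potential, each best response made per sample yields two orders of tracking accuracy. One communication round suffices, and no constant of the game is needed. Among linear protocols with constant coefficients, this order is optimal. On strongly monotone quadratic games with only a Lipschitz bound, each call yields exactly one order.

The lower bounds do not cover protocols that learn the game, or whose coefficients vary with time or with $h$. It remains open whether the factor $(1+\log_2D)^2$ in Theorem 3.8 can be removed, and how action constraints change the attainable orders.

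## 6. APPENDIX

### Proof of Lemma 3.3

Normalize $\Phi^t(x^*(t))=0$ and put $V^t(X)=\sum_i\pi_i\Phi^t(x^i)$. Then
$$\tfrac\mu2\|X-X^*(t)\|^2\le V^t(X)\le\tfrac L2\|X-X^*(t)\|^2 .$$

**Step 1: Contraction at a fixed time.** Let $Y=PX$, and put
$$a^2=\sum_{i,j}\pi_iP_{ij}\|x^j-y^i\|^2,\qquad b^2=\sum_i\pi_i\|\nabla_i\Phi^t(y^i)\|^2 .$$
Strong convexity gives $V^t(Y)\le V^t(X)-\mu a^2/2$. A best response minimizes $\Phi^t$ in one block, so $V^t(B^t(Y))\le V^t(Y)-b^2/(2L)$.

Since $P_{ii}>0$ and the graph is connected, all $x^j$ and $y^i$ lie within $Ca$ of $x^1$. Therefore
$$\mu\|x^1-x^*(t)\|\le\|\nabla\Phi^t(x^1)\|\le C(a+b),$$
and $V^t(X)\le C(a^2+b^2)$. Hence there is $\eta>0$, independent of $t$, such that
$$V^t(B^t(PX))\le e^{-4\eta}V^t(X).$$

**Step 2: Perturbations.** The map $B^t$ is Lipschitz, uniformly in $t$. Smoothness and Young's inequality give $V^t(X+R)\le e^\eta V^t(X)+C\|R\|^2$.

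The normalization implies $(\partial_t\Phi^t)(x^*(t))=0$. Assumption 3 then gives
$$|\partial_tV^t(X)|\le C\big(c_0\sqrt{V^t(X)}+c_1V^t(X)\big)\le(\eta/h+Cc_1)V^t(X)+Ch .$$
If $Cc_1h\le\eta$, Gronwall's inequality yields $V^{t+h}(X)\le e^{2\eta}(V^t(X)+Ch^2)$. Combining these estimates, we obtain
$$V^{t_{k+1}}(X_{k+1})\le e^{-\eta}V^{t_k}(X_k)+C(h^2+\|U_k\|^2),$$
which proves the lemma. □

### Attainment of order $s$ in Theorem 3.7(ii)

Use unit weights. Let $\gamma$ be the spectral gap of $P$, and put $c=3L\gamma^{-3/2}$. With $X^0\equiv0$ and $\Xi_0^\ell=0$, run
$$X^\ell_{k+1}=B_c^{t_{k+1}}\big(PX_k^\ell-\Xi_k^\ell+\Delta X^{\ell-1}_{k+1}\big),\qquad\Xi^\ell_{k+1}=\Xi_k^\ell+(I-P)X^\ell_{k+1},$$
for $\ell=1,\dots,s$, and play the last layer. Only the arrays $X^\ell_{k+1}$ need to be exchanged, so this is a one-round $s$-call linear protocol.

**Step 1: Stability.** We show that (2), with $\beta=0$, is exponentially stable on its invariant subspace $\sum_id_i\xi^i=0$. Suppose that $(X,\Xi)$ is an eigenvector with eigenvalue $1/z$, where $0<|z|\le1$. Put $\sigma=1-z$ and $u_i=-(Ax^i)_i/(2c)$. Let $U$ be the array whose row $i$ equals $u_i/d_i$ in block $i$ and zero elsewhere. The eigenvalue equations are
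$$X=z(PX-\Xi)+U,\qquad\sigma\Xi=(I-P)X .$$

If $\sigma=0$, all rows of $X$ agree and $\Xi=U$. Then $u=\sum_id_i\xi^i=0$. Since $A$ is invertible, $X=\Xi=0$.

Let $\sigma\ne0$. Then $U=(\sigma P+\sigma^{-1}(I-P))X$ and $\operatorname{Re}\sigma\ge|\sigma|^2/2$. Every eigenvalue $\lambda<1$ of $P$ satisfies
$$|1-\lambda+\lambda\sigma^2|\ge(1-\lambda)^{3/2}/3 .$$
This is immediate if $|\sigma|^2\le(1-\lambda)/2$. Otherwise the left side is at least $|\sigma|\operatorname{Re}((1-\lambda)/\sigma+\lambda\sigma)\ge|\sigma|(1-\lambda)/2$, which suffices. The spectral decomposition of $P$, together with $d_i\ge1$, therefore gives
$$(\sigma P+\sigma^{-1}(I-P))^{-1}\operatorname{diag}(d_i)^{-1}=\frac{\mathbf 1\mathbf 1^T}{m\sigma}+\sigma\Gamma,\qquad\|\Gamma\|\le3\gamma^{-3/2}.$$
Thus $x^i_j=(\frac1{m\sigma}+\sigma\Gamma_{ij})u_j$. Substituting this in the definition of $u$, we get
$$2c\sigma u+\tfrac1mAu+\sigma^2[\Gamma_{ij}A_{ij}]u=0 .$$
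The block matrix $[\Gamma_{ij}A_{ij}]$ is a principal submatrix of $\Gamma\otimes A$, so its norm is at most $c$. Taking the real part of the inner product with $u$, and using $2\operatorname{Re}\sigma\ge|\sigma|^2$, gives $\operatorname{Re}(\bar u^TAu)\le0$. Hence $u=0$, and again $X=\Xi=0$. So all eigenvalues lie in the open unit disc.

**Step 2: Accuracy.** The pair $(E^\ell,\Xi^\ell)$ obeys this stable time-invariant recursion, driven by the input $\Delta E^{\ell-1}$. It stays in the subspace $\sum_id_i\xi^i=0$. Therefore
$$\limsup_k\|\Delta^jE_k^\ell\|\le C\limsup_k\|\Delta^{j+1}E_k^{\ell-1}\| .$$
Since $E^0=-X^*$, we conclude that $E_k^s\lesssim h^s$. □

## REFERENCES

[1] Y. Arjevani and O. Shamir: On the iteration complexity of oblivious first-order optimization algorithms. In: Proc. International Conference on Machine Learning, 2016.

[2] A. Beck and M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. *2* (2009), 183–202.

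[3] M. Bianchi, E. Benenati, and S. Grammatico: Linear convergence in time-varying generalized Nash equilibrium problems. arXiv:2304.09593 (2023).

[4] M. Bianchi and S. Grammatico: Nash equilibrium seeking under partial decision information: Monotonicity, smoothness and proximal-point algorithms. In: Proc. IEEE Conference on Decision and Control, 2022.

[5] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari: The electrical resistance of a graph captures its commute and cover times. Comput. Complexity *6* (1996), 312–340.

[6] Z. Chen, J. Ma, P. Yi, and Y. Hong: Distributed prediction-correction algorithms for time-varying Nash equilibrium tracking. arXiv:2212.07014 (2022).

[7] G. Dahlquist: A special stability problem for linear multistep methods. BIT *3* (1963), 27–43.

[8] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen: Multiagent online learning in time-varying games. Math. Oper. Res. *48* (2023), 914–941.

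[9] D. Gadjov and L. Pavel: A passivity-based approach to Nash equilibrium seeking over networks. IEEE Trans. Autom. Control *64* (2019), 1077–1092.

[10] T. Kamijima, N. Marumo, and A. Takeda: A simple yet highly accurate prediction-correction algorithm for time-varying optimization. arXiv:2504.05798 (2025).

[11] N. Li and J. R. Marden: Designing games for distributed optimization. IEEE J. Sel. Topics Signal Process. *7* (2013), 230–242.

[12] Q. Ling and A. Ribeiro: Decentralized dynamic optimization through the alternating direction method of multipliers. IEEE Trans. Signal Process. *62* (2014), 1185–1197.

[13] J. Ma, Z. Yang, and Z. Chen: Distributed Nash equilibrium tracking via the alternating direction method of multipliers. Kybernetika *59* (2023), 612–632.

[14] L. Madden, S. Becker, and E. Dall'Anese: Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400 (2020).

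[15] D. Monderer and L. S. Shapley: Potential games. Games Econom. Behav. *14* (1996), 124–143.

[16] F. Salehisadaghiani, W. Shi, and L. Pavel: Distributed Nash equilibrium seeking under partial-decision information via the alternating direction method of multipliers. Automatica *103* (2019), 27–35.

[17] H. J. Stetter: The defect correction principle and discretization methods. Numer. Math. *29* (1978), 425–443.

[18] B. Van Scoy and G. Bianchin: Temporal variabilities limit convergence rates in gradient-based online optimization. arXiv:2510.12512 (2025).

[19] G. Wanner, E. Hairer, and S. P. Nørsett: Order stars and stability theorems. BIT *18* (1978), 475–489.

[20] A. X. Wu, I. R. Petersen, and I. Shames: A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. arXiv:2508.21335 (2025).
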